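\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\hilb}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sig}{\mathsf{S}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{On the minimal time for the approximate control of a quantum particle in a box by a wall of bounded speed}}
\author{Claude}
\date{Autonomous unpublished manuscript}

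\begin{document}
\maketitle

\begin{abstract}
We consider a free quantum particle in a one-dimensional box with one fixed and one moving wall. The speed of the wall is at most $r$, its acceleration is unconstrained, and the length of the box stays between two given values $0<\ell_-<\ell_+$. For a fixed initial state and a fixed accuracy in $L^2$, we prove that the time needed to reach all states of energy at most $E$ is asymptotic to $\frac{\ell_-}{2r}\log E$. Thus an arbitrary superposition of the first $N$ levels can be prepared in a time logarithmic in $N$, and to leading order no more slowly than the $N$th eigenstate. The proof combines energy identities, a resonant transfer that acts on many levels at once, and a wave packet that is refocused at each collision with the wall.
\end{abstract}

\section{Introduction}

A quantum device must complete its operations before it loses coherence, and it is driven by actuators of limited strength. Once a system is known to be controllable, one therefore wants to know how long the control takes. Already in finite dimension, the growth of this time with the number of levels is a subject of current research~\cite{CM}. In infinite dimension much less is known, and the transfer time under a constraint on the control is among the open problems listed in~\cite{BCS}.

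The available results are mostly of two kinds. For bounded controls there are general criteria of approximate controllability~\cite{CMSB,BCCS}. They come with a lower bound on the time~\cite{CMSB}, with estimates of the $L^1$ norm of the control~\cite{BCCS}, and with explicit times for the transfer between two eigenstates~\cite{Cha,Duca}. These methods drive one transition at a time, so a general superposition of $N$ levels takes at least $N-1$ consecutive operations. For controls of arbitrary size, some systems are controllable in arbitrarily small time~\cite{BCC,BP,Ner,BDR} and others are not~\cite{BCT}.

The particle in a box with moving walls is a basic model in this subject. Exact controllability near eigenstates, or between them, was obtained in~\cite{BC,Bea,BLT}, and approximate controllability by slow deformations, in dimension at least two, in~\cite{DJT}. The starting point of this article is the theorem of Balmaseda, Lonigro and P\'erez-Pardo~\cite{BLP} that the one-dimensional system is globally approximately controllable under an arbitrary bound on the speed of the walls. The wall trajectories constructed there are piecewise linear with jumps, the time is not estimated, and optimal control is proposed as the next problem.

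Here we solve the time-optimal problem to leading order, for one moving wall and a fixed accuracy. The wall moves continuously with speed at most $r$, and the length of the box stays in an interval $[\ell_-,\ell_+]$, which may be arbitrarily short. A classical argument suggests a limit. A particle of momentum $k$ and mass $1/2$ meets the wall at most about $k/\ell_-$ times per unit time, and each collision changes $k$ by at most $r$. Reaching the level $N$ should then take a time at least $(\ell_-/r)\log N$. We prove that this is also true of the quantum particle and, which is the main point, that it is asymptotically the only obstruction. From a fixed initial state, \emph{every} superposition of the first $N$ levels can be approximated in time $(1+o(1))(\ell_-/r)\log N$, cf.\ Theorem~\ref{thm:main}. To our knowledge, no logarithmic upper bound was known for this system, with any constant.

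The proof moves a whole superposition to a single level in one operation, by letting the wall oscillate at all the relevant transition frequencies simultaneously. The required velocity is essentially a trigonometric polynomial whose frequencies are squares, and it may have high peaks. An $L^p$ bound with $p>2$ would allow us to cut the peaks off, by a truncation argument familiar from the theory of $\Lambda(p)$ sets~\cite{Rud}. However, the squares are not a $\Lambda(4)$ set, and the case $2<p<4$ is a well-known problem of Rudin~\cite{Rud,Lew}. We avoid this problem by a preliminary motion of the wall, after which Zygmund's $L^4$ inequality in two variables~\cite{Zyg} applies. This motion uses the resonance between velocity jumps and revivals known from the quantum Fermi--Ulam model~\cite{Seb,DZ}. We also use the classical multiplier method~\cite{Mac}, and the idea that a periodic drive can keep a wave packet from spreading~\cite{BDZ}.

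Section~\ref{sec:main} contains the setting and the statements. In Section~\ref{sec:energy} we derive the energy estimates, prove the lower bound, and treat states of bounded energy. The upper bound is proven in Section~\ref{sec:proof}, and Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries and main results}\label{sec:main}

Scalar products are antilinear in the first entry, $\|\cdot\|$ is the $L^2$ norm in space, and a \emph{state} is a unit vector. For $\Phi\in\mathrm H^1_0$ we write $\|\Phi\|_+=\|\partial_x\Phi\|$; the energy of a state is $\|\Phi\|_+^2$. Let $\hilb=L^2(0,\pi)$ and let $H$ be the nonnegative Dirichlet Laplacian on $\hilb$. Its eigenvalues are $n^2$, $n\geq1$, and we choose the eigenfunctions
\[
\varphi_n(x)=\sqrt{2/\pi}\,\sin\bigl(n(x-\pi)\bigr),\qquad \gamma_n:=\varphi_n'(\pi)=\sqrt{2/\pi}\;n .
\]
We regard them as functions on $\mathbb R$. The projections onto the levels $n\leq L$ and $n>L$ are denoted by $P_{\leq L}$ and $P_{>L}$, and $\|\Psi\|_-=\|H^{-1/2}\Psi\|$.

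\subsection{Dynamics with a wall of bounded speed}

Fix $0<\ell_-<\ell_+$ and $r>0$, and set $\kappa=r/\ell_-$.

\begin{definition}
An \emph{admissible motion} of duration $T$ is a continuous function $\ell:[0,T]\to[\ell_-,\ell_+]$ which is $\mathrm C^2$ on each closed interval of a finite partition and satisfies $|\dot\ell|\leq r$.
\end{definition}

The control system is
\begin{equation}\tag{$\Sigma$}\label{eq:sigma}
\ii\,\partial_t\Phi=-\partial_x^2\Phi\quad\text{for }0<x<\ell(t),\qquad \Phi(t,0)=\Phi(t,\ell(t))=0 .
\end{equation}
As in~\cite{DM,BLP}, we pass to a fixed interval by setting $\Psi(x)=\sqrt{\ell/\pi}\,\Phi(\ell x/\pi)$. In the time variable defined by $\dd s=(\pi/\ell)^2\dd t$, the system becomes
\begin{equation}\label{eq:fixed}
\ii\,\partial_s\Psi=\bigl(H-v(s)D\bigr)\Psi,\qquad D=-\ii\bigl(x\partial_x+\tfrac12\bigr),\qquad v=\frac{\dd}{\dd s}\log\ell .
\end{equation}
The operator $D$ is symmetric on $\mathcal D(H)=\mathrm H^2\cap\mathrm H^1_0$ and is $H$-bounded with relative bound zero. Hence $H-v(s)D$ is self-adjoint on $\mathcal D(H)$, and it is piecewise $\mathrm C^1$ in $s$. By Kato's theorem~\cite{Kato}, Eq.~\eqref{eq:fixed} has a unitary propagator, and for initial data in $\mathcal D(H)$ the solution is continuous in $\mathcal D(H)$ and piecewise $\mathrm C^1$ in $\hilb$. We call such solutions \emph{strong}. Each admissible motion thus determines a unitary operator $U:L^2(0,\ell(0))\to L^2(0,\ell(T))$, its \emph{propagator}.

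Motions with matching endpoints can be concatenated. They can also be reversed: the motion $\ell(T-t)$ has the propagator
\begin{equation}\label{eq:reverse}
\Phi\longmapsto\overline{U^{-1}\overline{\Phi}} .
\end{equation}

\subsection{The minimal time of approximate control}

\begin{definition}
Let $\ell_0,\ell_1\in[\ell_-,\ell_+]$, let $\Phi_i\in L^2(0,\ell_i)$ be states, and let $\epsilon>0$. The \emph{minimal time} $T_\epsilon(\Phi_0,\Phi_1)$ is the infimum of the durations of the admissible motions from $\ell_0$ to $\ell_1$ such that $\|U\Phi_0-\Phi_1\|<\epsilon$. We denote by $N_\epsilon(\Phi_1)$ the least $N$ such that the span of the first $N$ Dirichlet eigenfunctions of $(0,\ell_1)$ contains a state at distance at most $\epsilon$ from $\Phi_1$.
\end{definition}

Thus $N_\epsilon(\Phi)$ is the highest level of $\Phi$ that matters at accuracy $\epsilon$. Truncating the eigenfunction expansion and normalizing, one finds for states in $\mathrm H^1_0$ that
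\begin{equation}\label{eq:tail}
N_\epsilon(\Phi)\leq C\|\Phi\|_+/\epsilon,\qquad 0<\epsilon<1,
\end{equation}
with $C$ depending only on $\ell_+$. The main result says that this level determines the minimal time.

\begin{theorem}\label{thm:main}
Let $\ell_0,\ell_1\in[\ell_-,\ell_+]$, let $\Phi_0\in L^2(0,\ell_0)$ be a state, and let $0<\delta<\epsilon<1$. There is a constant $C$ such that, for all states $\Phi_1\in L^2(0,\ell_1)$,
\begin{equation}\label{eq:main}
\frac{\ell_-}{r}\log N_{\epsilon+\delta}(\Phi_1)-C\;\leq\;T_\epsilon(\Phi_0,\Phi_1)\;\leq\;(1+\delta)\frac{\ell_-}{r}\log N_{\epsilon-\delta}(\Phi_1)+C .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:energy}
Let $\ell_0,\ell_1,\Phi_0,\epsilon$ be as above. Then
\[
\lim_{E\to\infty}\frac{1}{\log E}\,\sup\Bigl\{T_\epsilon(\Phi_0,\Phi_1)\;\Big|\;\Phi_1\in\mathrm H^1_0(0,\ell_1),\ \|\Phi_1\|=1,\ \|\Phi_1\|_+^2\leq E\Bigr\}=\frac{\ell_-}{2r}.
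\]
\end{corollary}
\begin{proof}
For the upper bound use~\eqref{eq:tail} and let $\delta\to0$. For the lower bound, note that the $n$th eigenfunction has energy $(\pi n/\ell_1)^2$, and has $N_{\epsilon+\delta}=n$ if $\epsilon+\delta<\sqrt2$.
\end{proof}

By~\eqref{eq:reverse}, the same statements hold for $T_\epsilon(\Phi_1,\Phi_0)$, and in particular for the time needed to bring a known state close to the ground state. Passing through the ground state, any two states of energy at most $E$ are connected, to accuracy $\epsilon$, in time $(1+o(1))(\ell_-/r)\log E$. Between states that occupy comparable levels, the time is bounded independently of the number of levels.

\begin{theorem}\label{thm:window}
Let $\ell_-<\ell_0<\ell_+$, $A\geq1$ and $\epsilon>0$. There is $T<\infty$ such that $T_\epsilon(\Phi_0,\Phi_1)\leq T$ for every $N\geq1$ and all states $\Phi_0,\Phi_1\in L^2(0,\ell_0)$ in the span of the levels $N\leq n\leq AN$.
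\end{theorem}

The upper bound in Theorem~\ref{thm:main} is obtained in three steps:
\begin{itemize}
\item[(a)] any state on levels of order $N$ is transferred to a single level, without raising the much lower ones; this also proves Theorem~\ref{thm:window};
\item[(b)] a particular wave packet is slowed down at almost the largest possible rate;
\item[(c)] the packet descends through the spectrum and collects the given state on its way. The motion that prepares the state is the reverse of this one.
\end{itemize}

The scaling $(t,x)\mapsto(\lambda^2t,\lambda x)$ preserves~\eqref{eq:sigma}, and multiplies both $T_\epsilon$ and $\ell_-/r$ by $\lambda^2$. We may therefore choose any reference length in $(\ell_-,\ell_+)$ and assume that it equals $\pi$, as we do from now on. A \emph{loop} is an admissible motion that starts and ends at $\pi$; its propagator acts on $\hilb$. Unless stated otherwise, $C$ denotes constants that depend only on $\ell_\pm$ and $r$.

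\section{Energy estimates and control of the low levels}\label{sec:energy}

A \emph{free wave} is a smooth solution of $\ii u_t=-u_{xx}$, $x\in\mathbb R$, with $u(t,0)=0$. The following identities compare a solution of~\eqref{eq:sigma} with a free wave. They do not involve the acceleration of the wall.

\begin{lemma}\label{lem:identities}
Let $\Phi$ be a strong solution, $u$ a free wave, and $\psi=\Phi-u$. Set
\[
g=\Phi_x(t,\ell(t)),\quad b=\psi(t,\ell(t)),\quad d=\psi_x(t,\ell(t)),\quad \En=\int_0^\ell|\psi_x|^2\dd x,\quad Q=\Im\int_0^\ell x\bar\psi\psi_x\,\dd x .
\]
Then, except at finitely many times,
\begin{align}
\frac{\dd}{\dd t}\int_0^\ell\bar u\,\Phi\,\dd x&=\ii\,g\,\overline{u(t,\ell(t))},\label{eq:overlap}\\
\dot\En&=-\dot\ell\,|d|^2+2\Re(\bar d\,\dot b),\label{eq:energy}\\
\dot Q&=2\En-\ell\,|d|^2+\ell\Im(\bar b\,\dot b)-\Re(\bar b\,d).\label{eq:virial}
\end{align}
\end{lemma}
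\begin{proof}
Eq.~\eqref{eq:overlap} is Green's formula. For any smooth $\psi$ vanishing at $x=0$ we have $\psi_t(t,\ell)=\dot b-\dot\ell d$, and integration by parts gives
\[
\dot\En=-\dot\ell|d|^2+2\Re(\bar d\dot b)-2\Re\int_0^\ell\bar\psi_{xx}\psi_t\,\dd x,\qquad
\dot Q=\ell\Im(\bar b\dot b)-\Im\int_0^\ell(2x\bar\psi_x+\bar\psi)\psi_t\,\dd x .
\]
These formulas contain no mixed derivative. They extend to our $\psi$ by mollification in time on the fixed interval. Inserting $\psi_t=\ii\psi_{xx}$ gives~\eqref{eq:energy} and, after one more integration by parts,~\eqref{eq:virial}.
\end{proof}

\begin{proposition}\label{prop:speed}
For every admissible motion and every strong solution,
\[
\|\Phi(t)\|_++\|g\|_{L^2(0,t)}\leq C\e^{\kappa t}\|\Phi(0)\|_+ .
\]
The bound on $\|\Phi(t)\|_+$ holds for all initial data in $\mathrm H^1_0$.
\end{proposition}
\begin{proof}
Let $\|\Phi\|=1$ and $u=0$. Since $|\dot\ell|\leq r\leq\kappa\ell$, Eqs.~\eqref{eq:energy} and~\eqref{eq:virial} give $\frac{\dd}{\dd t}(\En+\kappa Q)\leq2\kappa\En$. With $a=\kappa\ell_+$ we have $|\kappa Q|\leq a\sqrt\En$. Hence $y=(\En+\kappa Q+a^2)^{1/2}$ satisfies $y\geq a/2$ and $\sqrt\En\leq y+a/2$, and so
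\[
\dot y\leq\kappa\,(y+a/2)^2/y\leq\kappa\,(y+2a).
\]
Gronwall's lemma and the inequality $\En(0)\geq\pi^2/\ell_+^2$ yield $\En(t)\leq C\e^{2\kappa t}\En(0)$. The bound on $g$ follows by integrating~\eqref{eq:virial}, and the last claim by density.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix a state $\tilde\Phi_0\in\mathrm H^1_0$ within $\delta/2$ of $\Phi_0$. If a motion of duration $T$ satisfies $\|U\Phi_0-\Phi_1\|<\epsilon$, then~\eqref{eq:tail} and Proposition~\ref{prop:speed} give
\[
N_{\epsilon+\delta}(\Phi_1)\leq N_{\delta/2}(U\tilde\Phi_0)\leq C\delta^{-1}\e^{\kappa T}\|\tilde\Phi_0\|_+ .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:acceleration}
For $u=0$ the identities also give $\frac{\dd}{\dd t}(\ell^2\En)=\ell\dot\ell\,\dot Q$. If $\dot\ell$ had a bounded Lipschitz constant, an integration by parts would show that $\sqrt\En$ grows at most linearly in time. Logarithmic times therefore require large accelerations.
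\end{remark}

For states of bounded energy we need only a qualitative result. We use the standard method of weak periodic excitations, cf.~\cite{Cha}. Observe that a piecewise $\mathrm C^1$ function $v$ with zero integral defines a loop through~\eqref{eq:fixed}, provided that $v$ and $\int_0^sv$ are uniformly small enough.

\begin{lemma}\label{lem:low}
For all $L,\epsilon>0$ there is $T$ such that every state $\Psi\in\hilb$ with $\|\Psi\|_+\leq L$ is brought within $\epsilon$ of $\varphi_1$ by a loop of duration at most $T$.
\end{lemma}
\begin{proof}
Let $n\geq2$, $\zeta\in\mathbb C$ and $v_0(s)=\Re(\zeta\e^{-\ii(2n-1)s})$. For large $p$, the control $v_0/p$ on $[0,2\pi]$ defines a loop. Let $U_p(s',s)$ be the corresponding propagator of~\eqref{eq:fixed}. Since $\e^{-2\pi\ii H}=1$, Duhamel's formula reads
\[
U_p(2\pi,0)\Psi=\Psi+\frac{\ii}{p}\int_0^{2\pi}v_0(s)\,U_p(2\pi,s)D\e^{-\ii sH}\Psi\,\dd s,\qquad\Psi\in\mathcal D(H).
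\]
The same formula on $[s,2\pi]$ shows that $U_p(2\pi,s)\to\e^{\ii sH}$ strongly. Hence $p\,(U_p(2\pi,0)-1)\Psi\to\ii B\Psi$, where $B=\int_0^{2\pi}v_0(s)\e^{\ii sH}D\e^{-\ii sH}\dd s$.

The operator $B$ couples only levels with $|k^2-j^2|=2n-1$. Apart from $\{n-1,n\}$, such pairs have $|k-j|\geq3$, and so $k,j<n-1$. In particular $B$ preserves $P_{\leq n}\hilb$, and a telescoping sum shows that $U_p(2\pi,0)^p\to\e^{\ii B}$ on this space. Since $|\langle\varphi_k,D\varphi_j\rangle|=2kj/|k^2-j^2|\neq0$ for $k\neq j$, the entry $\langle\varphi_n,B\varphi_{n-1}\rangle$ takes every complex value as $\zeta$ varies. We can therefore choose $\zeta$ so that $\e^{\ii B}$ sends a given vector of $P_{\leq n}\hilb$ into $P_{\leq n-1}\hilb$.

By induction and density, every state can be brought arbitrarily close to a multiple of $\varphi_1$. The phase is adjusted by waiting. The duration is uniform because the set of states in question is compact and the propagators are isometries.
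\end{proof}

\section{Proving controllability in logarithmic time}\label{sec:proof}

\subsection{Step one: transfer to a single level through an auxiliary system}

In this subsection $N$ is a sufficiently large real number, and
\[
R=N^{1/100},\qquad\tau=2\pi/\lceil R^8\rceil,\qquad\omega_n=\frac Nn-\ii\,\frac nN .
\]
To $\Psi=\sum_n\Psi_n\varphi_n$ we associate a norm and two functions of time,
\[
\|\Psi\|_N^2=\sum_n|\omega_n\Psi_n|^2,\qquad
\Sig\Psi(t)=\sum_n\omega_n\Psi_n\e^{-\ii n^2t},\qquad
f_\Psi(t)=\sum_n\gamma_n\Psi_n\e^{-\ii n^2t}.
\]
The norm $\|\cdot\|_N$ dominates $\|\cdot\|$ and measures the concentration on levels of order $N$. The function $f_\Psi$ is the slope at $x=\pi$ of the free evolution, and $\Sig\Psi$ will determine the motion of the wall. For an interval $I$ of length $\tau$ and $F\in L^2(I)$, put
\[
\hat F_I(q)=\int_IF(t)\e^{\ii qt}\dd t,\qquad\Gamma_IF=\sum_{k\leq NR^4}\gamma_k\hat F_I(k^2)\,\varphi_k .
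\]
Since $\sum_{k\neq n}|k^2-n^2|^{-1}\leq Cn^{-1/2}$, expanding the square gives
\begin{equation}\label{eq:gram}
\Bigl|\int_I\Bigl|\sum_na_n\e^{-\ii n^2t}\Bigr|^2\dd t-\tau\sum_n|a_n|^2\Bigr|\leq C\sum_nn^{-1/2}|a_n|^2 .
\end{equation}
Notice that $(R/N)^{1/2}=o(\tau)$. For $L\geq N/R$ and $\Psi\in P_{\leq L}\hilb$ we deduce
\begin{equation}\label{eq:trace}
\|f_\Psi\|_{L^2(I)}\leq C\sqrt\tau\,L\|\Psi\|,\qquad\|\dot f_\Psi\|_{L^2(I)}\leq C\sqrt\tau\,L^3\|\Psi\|,
\end{equation}
and, by duality,
\begin{equation}\label{eq:dual}
\|P_{\leq L}\Gamma_IF\|\leq C\sqrt\tau\,L\|F\|_{L^2(I)},\qquad\sum_{k\geq N/R}|\hat F_I(k^2)|^2\leq2\tau\|F\|_{L^2(I)}^2 .
\end{equation}

The first lemma shows that first-order perturbation theory is accurate on intervals of length $\tau$, even though the perturbation in~\eqref{eq:fixed} has size $N$ on the levels involved. Let $\mu_0=\min\{1,r/2\}$.

\begin{lemma}\label{lem:pulse}
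Let $I=[t_0,t_1]$ have length $\tau$, and let $h\in\mathrm C^2(I)$ be real with $N^2|h|\leq\mu_0$ and $|\dot h|\leq\mu_0$. There is a loop of duration $\tau$ whose propagator satisfies, for all $\Psi\in P_{\leq NR}\hilb$,
\[
\bigl\|\e^{\ii t_1H}U\e^{-\ii t_0H}\Psi-\Psi-\ii\,\Gamma_I(hf_\Psi)\bigr\|\leq C\tau R^{-1}\|\Psi\| .
\]
\end{lemma}
\begin{proof}
Let $\|\Psi\|=1$ and $f=f_\Psi$, and write $\|\cdot\|_2$ for the norm of $L^2(I)$. Multiply $h$ by $\min\{1,N^2\operatorname{dist}(t,\partial I)\}$. Since $|f|\leq(NR)^{3/2}$, Eq.~\eqref{eq:dual} shows that this changes $\Gamma_I(hf)$ by at most $C\sqrt\tau N^{-1/2}R^{11/2}\leq\tau/R$. We denote the product again by $h$. It vanishes at $t_0,t_1$ and satisfies $|\dot h|\leq2\mu_0$, so $\ell=\pi+h$ is a loop.

Apply Lemma~\ref{lem:identities} to $u=\sum_n\Psi_n\e^{-\ii n^2t}\varphi_n$ and to the solution with $\Phi(t_0)=u(t_0)$. By Taylor's formula,
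\begin{equation}\label{eq:taylor}
|\varphi_n(\ell)-\gamma_nh|\leq n^3N^{-6},\qquad|\varphi_n'(\ell)-\gamma_n|\leq n^3N^{-4}.
\end{equation}
Summing over $n\leq NR$, we find at $x=\ell(t)$ that $|u-hf|\leq N^{-2}$, $|u_x-f|\leq1$ and $|u_t-h\dot f|\leq1$. Since $b=-u(t,\ell(t))$, Eq.~\eqref{eq:trace} gives
\[
\|b\|_2\leq C\sqrt\tau\,R/N,\qquad\|\dot b\|_2\leq C\sqrt\tau\,NR^3 .
\]
We have $\En(t_0)=Q(t_0)=0$, and $|Q(t_1)|\leq CNR$ by Proposition~\ref{prop:speed}. Integrating~\eqref{eq:energy} and~\eqref{eq:virial},
\begin{align*}
\sup_I\En&\leq r\|d\|_2^2+2\|d\|_2\|\dot b\|_2,\\
\ell_-\|d\|_2^2&\leq2\tau\sup_I\En+CNR+\ell_+\|b\|_2\|\dot b\|_2+\|b\|_2\|d\|_2 .
\end{align*}
Insert the first inequality into the second. As $\tau$ is small, we obtain $\|d\|_2^2\leq C(\tau^2\|\dot b\|_2^2+NR)\leq C\tau^3N^2R^6$. Therefore
\begin{equation}\label{eq:born}
\|g-f\|_2\leq C\tau^{3/2}NR^3,\qquad\En(t_1)\leq C\tau^2N^2R^6 .
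\end{equation}

The vector $\e^{\ii t_1H}U\e^{-\ii t_0H}\Psi-\Psi$ equals $\e^{\ii t_1H}\psi(t_1)$, and $\psi(t_1)\in\mathrm H^1_0(0,\pi)$. By~\eqref{eq:born}, its part above the level $NR^4$ has norm at most $C\tau/R$. By~\eqref{eq:overlap} for the free wave $\e^{-\ii k^2t}\varphi_k$, its $k$th coefficient is
\[
\ii\int_Ig(t)\,\varphi_k(\ell(t))\,\e^{\ii k^2t}\dd t .
\]
In the coefficients with $k\leq NR^4$, replace $\varphi_k(\ell)$ by $\gamma_kh$. By~\eqref{eq:taylor}, the error in norm is at most $N^{-6}(NR^4)^{7/2}\sqrt\tau\|g\|_2\leq\tau/R$, and the result is $\ii\Gamma_I(hg)$. Finally,~\eqref{eq:dual} and~\eqref{eq:born} give $\|\Gamma_I(h(g-f))\|\leq C\tau^2R^7\leq C\tau/R$.
\end{proof}

The second lemma provides a loop that acts on high levels as multiplication by a function of mean zero. It will be used to remove the peaks of $\Sig\Psi$.

\begin{lemma}\label{lem:kick}
There are a loop with propagator $K$ and a number $\theta\in\mathbb R$ such that $\|K\Psi-\e^{\ii\theta-2\ii x}\Psi\|\leq C\|\Psi\|_-$ for all $\Psi\in\hilb$.
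\end{lemma}
\begin{proof}
For unitary operators, write $A\simeq B$ if $\|A\Psi-\e^{\ii\theta}B\Psi\|\leq C\|\Psi\|_-$ for some constants $\theta,C$. This relation is preserved by products when the right-hand sides are bounded for $\|\cdot\|_-$. By duality, this is the case for smooth multipliers and for the reflection $\mathcal R\Psi(x)=\Psi(\pi-x)$.

The operator $V=x^2-\pi^2/3$ has matrix elements $V_{nn}=-1/(2n^2)$ and $V_{kn}=2(k-n)^{-2}-2(k+n)^{-2}$ for $k\neq n$. Let $V_0$ be its diagonal part, and let $Y$ have entries $Y_{kn}=V_{kn}/(k^2-n^2)$ and $Y_{nn}=0$. Since $n|Y_{kn}|\leq2|k-n|^{-3}$, we have $\|Y\Psi\|+\|V_0\Psi\|\leq C\|\Psi\|_-$. For real $\lambda$, on finite combinations of eigenfunctions,
\[
\frac{\dd}{\dd s}\,\e^{\ii s(H+\lambda V)}(1-\lambda Y)\e^{-\ii sH}=\ii\,\e^{\ii s(H+\lambda V)}(\lambda V_0-\lambda^2VY)\e^{-\ii sH}.
\]
Integrating over $[0,\pi]$, we get $\e^{-\ii\pi(H+\lambda x^2)}\simeq\e^{-\ii\pi H}=-\mathcal R$. For constant $v$ we have $H-vD=\e^{\ii vx^2/4}(H-v^2x^2/4)\e^{-\ii vx^2/4}$, and hence
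\[
\e^{-\ii\pi(H+vD)}\e^{-\ii\pi(H-vD)}\simeq\e^{-\ii vx^2/4}\,\mathcal R\,\e^{\ii vx^2/2}\,\mathcal R\,\e^{-\ii vx^2/4}\simeq\e^{-\ii\pi vx}.
\]
If $v=2/(\pi q)$ with $q$ a large integer, the left-hand side is the propagator of a loop. Repeat this loop $q$ times.
\end{proof}

We can now prove the central statement of this step. The state $\Theta$ is moved to a single level, up to a remainder that is quadratic in $\sigma$ for small $\sigma$. An orthogonal vector $\chi$ is carried along, with a bound on its energy that does not depend on the duration.

\begin{proposition}\label{prop:transfer}
There are constants $p_0,C$ such that the following holds for large $N$, with $\nu=N^{-1/200}$. Let $\Theta=\alpha\varphi_n+\eta$ be a state, where $N\leq n\leq2N$, $|\alpha|\leq2$ and $\|\eta\|_N\leq\sigma\leq\log N$. Let $\chi\perp\Theta$ satisfy $\|\chi\|\leq1$ and $\|\chi\|_+\leq N$, and let $p\in[p_0,\log N]$ be an integer. Then, for at least three quarters of the integers $m\in[N,2N]$, there is a loop of duration at most $Cp$ such that
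\[
\|U\Theta-\varphi_m-\rho\|+\|U\chi-\tilde\chi-\tilde\rho\|\leq\nu
\]
for some vectors $\tilde\chi,\rho,\tilde\rho$ satisfying
\[
\|\tilde\chi\|=\|\chi\|,\qquad\|\tilde\chi\|_+\leq C\|\chi\|_+,\qquad\|\rho\|_N+\|\tilde\rho\|_N\leq\frac{C(1+\sigma)\sigma^2}{p}+\nu .
\]
\end{proposition}
\begin{proof}
Let $\mathcal B$ be the span of the levels $N/R\leq k\leq NR$.

\emph{1. Removing the peaks.} On $[0,\pi]$ write $\e^{\ii\theta-2\ii x}=\sum_{k\in\mathbb Z}c_k\cos(k(x-\pi))$ with $c_k=c_{-k}$. Then $c_0=0$ and $|c_k|\leq Ck^{-2}$. Let $M$ be multiplication by the partial sum over $|k|\leq\sqrt N$. It differs from the full multiplier by $O(N^{-1/2})$, and $M\varphi_j=\sum_{|k|\leq\sqrt N}c_k\varphi_{j+k}$ for $j>\sqrt N$.

Let $\eta^0$ be the part of $\eta$ on the levels in $[2N/R,NR/2]$, so that $\|\eta-\eta^0\|\leq2\sigma/R$. For $s\in[0,2\pi]$ define
\[
\Xi_1=M\e^{-\ii sH}\alpha\varphi_n,\qquad\Xi_2=M\e^{-\ii sH}\eta^0 .
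\]
Both vectors lie in $\mathcal B$, and $|\Sig\Xi_1|\leq C$. Moreover,
\[
\Sig\Xi_2(t)=\sum_{0<|k|\leq\sqrt N}c_k\sum_j\omega_{j+k}\,\eta^0_j\,\e^{-\ii j^2s-\ii(j+k)^2t},\qquad|\omega_{j+k}|\leq2|\omega_j| .
\]
Fix $k\neq0$ and integrate the fourth power of the modulus of the inner sum over $(s,t)\in[0,2\pi]^2$. Only quadruples with $j_1^2+j_2^2=j_3^2+j_4^2$ and $j_1+j_2=j_3+j_4$ contribute, and these conditions force $\{j_1,j_2\}=\{j_3,j_4\}$. This is Zygmund's argument~\cite{Zyg}, and it bounds the $L^4$ norm of the inner sum by $C\sigma$. Since $\sum|c_k|<\infty$, we can fix $s$ so that
\begin{equation}\label{eq:L4}
\|\Sig\Xi_2\|_{L^4(0,2\pi)}\leq C\sigma .
\end{equation}

Our loop begins by waiting for the time $s$ and then running the loop of Lemma~\ref{lem:kick}. The resulting state $K\e^{-\ii sH}\Theta$ is within $C(1+\sigma)/R$ of $\Xi:=\Xi_1+\Xi_2$. Multiplying $\Xi_1,\Xi_2$ by a common factor close to one, we may assume that $\|\Xi\|=1$. By Parseval's identity, $\|\Xi\|_N\leq C(1+\sigma)$. Set $\tilde\chi=K\e^{-\ii sH}\chi$. It has the stated properties by Proposition~\ref{prop:speed}, and
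\begin{equation}\label{eq:chi}
\|P_{>NR}\tilde\chi\|+|\langle\Xi,\tilde\chi\rangle|\leq C(1+\sigma)/R .
\end{equation}

\emph{2. The motion of the wall.} Let $T=2\pi p$ and $\Omega=1/(4p)$, so that $\Omega T=\pi/2$. Let $\mu>0$ be a small constant. The smooth function $\mathcal T(y)=y(1+|y|^2/\mu^2)^{-1/2}$ on $\mathbb C$ satisfies $|\mathcal T(y)|\leq\mu$ and $|\mathcal T(y)-y|\leq|y|^2/\mu$. Put
\[
F=\Omega\,\Sig\Xi_1+\mathcal T(\Omega\,\Sig\Xi_2).
\]
This function is $2\pi$-periodic, and $|F|\leq2\mu$ if $p_0$ is large in terms of $\mu$. Let $w$ be the periodic solution of $\sqrt{2/\pi}\,(Nw+\dot w/N)=F$, namely
\[
w(t)=\sqrt{\pi/2}\,N\int_0^\infty\e^{-N^2t'}F(t-t')\,\dd t' .
\]
Then $|w|\leq3\mu/N$ and $|\dot w|\leq6\mu N$. For an integer $m\in[N,2N]$ define the real function
\[
h=\frac{\ii}{\gamma_m}\bigl(\e^{\ii m^2t}w-\e^{-\ii m^2t}\bar w\bigr).
\]
Both $N^2|h|$ and $|\dot h|$ are bounded by an absolute constant times $\mu$, and we fix $\mu$ so that they are at most $\mu_0$. Divide $[0,T]$ into consecutive intervals $I_1,\dots,I_J$ of length $\tau$, and concatenate the loops given by Lemma~\ref{lem:pulse}. This is the second and last part of our loop. Since $\e^{-\ii TH}=1$, its propagator is $U_J\cdots U_1$, where
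\begin{equation}\label{eq:Uj}
\|U_j\Psi-\Psi-\ii\Gamma_{I_j}(hf_\Psi)\|\leq C\tau R^{-1}\|\Psi\|,\qquad\Psi\in P_{\leq NR}\hilb .
\end{equation}

We describe this part by means of the vectors
\[
X_j=\sum_{N/R\leq k\leq NR}\omega_k^{-1}\hat F_{I_j}(k^2)\,\varphi_k ,
\]
which do not depend on $m$. We claim that
\begin{equation}\label{eq:X}
\|X_j\|_N\leq C\tau,\qquad\|\Gamma_{I_j}w-X_j\|\leq\frac{C\tau}R,\qquad\Delta:=\sum_{j=1}^J\|X_j-\tau\Omega\,\Xi\|_N\leq\frac{C\sigma^2}p+N^{-1/3}.
\end{equation}
The first bound follows from~\eqref{eq:dual}. For the second, an integration by parts gives $\gamma_k\hat w_{I_j}(k^2)=\omega_k^{-1}\hat F_{I_j}(k^2)+O(N^{-2})$, and the last terms have total norm at most $\tau/R$. The levels $k>NR$ contribute $O(\tau/R)$ because $|\omega_k|\geq R$ there. The levels $k<N/R$ contribute $O(\tau/R)$ by~\eqref{eq:dual} with $L=N/R$, applied to $w$. For the third bound,~\eqref{eq:gram} says that the Gram matrix of the functions $\e^{-\ii k^2t}$, $k\geq N/R$, on $I_j$ is within $C(R/N)^{1/2}$ of $\tau$ times the identity. Hence
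\[
\|X_j-\tau\Omega\,\Xi\|_N\leq\sqrt{2\tau}\,\|F-\Omega\,\Sig\Xi\|_{L^2(I_j)}+C(R/N)^{1/2}\,\Omega\|\Xi\|_N .
\]
By~\eqref{eq:L4} we have $\|F-\Omega\,\Sig\Xi\|_{L^2(0,T)}\leq C\sqrt p\,\Omega^2\sigma^2$. Summing over $j$ with the Cauchy--Schwarz inequality proves the claim.

\emph{3. An auxiliary system.} On $P_{\leq NR}\hilb\oplus\mathbb C$ consider, for $X\in\mathcal B$, the skew-adjoint operator
\[
A_X(\xi,z)=\bigl(-zX,\langle X,\xi\rangle\bigr),\qquad\|A_X\|=\|X\| .
\]
The additional coordinate stands for the level $m$. Let $\xi_0$ be either $\Xi$ or $P_{\leq NR}\tilde\chi$, let $z_0=0$, and define
\[
(\xi_j,z_j)=\e^{A_{X_j}}(\xi_{j-1},z_{j-1}).
\]
Let $(\xi_j^*,z_j^*)$ be defined in the same way, with every $X_j$ replaced by $\tau\Omega\,\Xi$. The latter evolution is a rotation by the total angle $\pi/2$, so
\begin{equation}\label{eq:ideal}
\xi_J^*=\xi_0-\langle\Xi,\xi_0\rangle\,\Xi,\qquad z_J^*=\langle\Xi,\xi_0\rangle .
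\end{equation}
Both evolutions are unitary, and so $|z_j-z_j^*|\leq\Delta$. Furthermore $\xi_j-\xi_{j-1}=-(z_{j-1}+O(\tau))X_j$, where $O(\tau)$ is a scalar, and similarly for $\xi_j^*$. Summing the increments,
\[
\|\xi_J-\xi_J^*\|_N\leq2\Delta+(\Delta+C\tau)\,\Omega T\,\|\Xi\|_N\leq C(1+\sigma)(\Delta+\tau).
\]
Define $\rho$, respectively $\tilde\rho$, as $\xi_J-\xi_J^*+(z_J-z_J^*)\varphi_m$ for the first, respectively second, choice of $\xi_0$. By~\eqref{eq:X}, these vectors satisfy the stated bound.

\emph{4. The choice of $m$.} It remains to show that, for most $m$, the true evolution follows the vectors $\Psi^j=\xi_j+z_j\varphi_m$. Fix $j$, and write $I=I_j$, $\xi=\xi_{j-1}$ and $z=z_{j-1}$. By the definition of $h$,
\[
\ii\Gamma_I(hf_{\Psi^{j-1}})=-z\,\Gamma_Iw+z\,\Gamma_I(\e^{-2\ii m^2t}\bar w)-\frac1{\gamma_m}\Gamma_I(\e^{\ii m^2t}wf_\xi)+\frac1{\gamma_m}\Gamma_I(\e^{-\ii m^2t}\bar wf_\xi).
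\]
The $m$th coefficient of the last term is $\int_I\bar wf_\xi\,\dd t=\langle\Gamma_Iw,\xi\rangle$. We write the right-hand side as
\[
-z\,\Gamma_Iw+\langle\Gamma_Iw,\xi\rangle\,\varphi_m+Z_{j,m}.
\]
Then $Z_{j,m}$ is a sum of three vectors in $P_{\leq NR^4}\hilb$. Their $k$th coefficients are bounded by $CNR^4|\hat G_I(k^2+am^2)|$, where
\[
(a,G)=(-2,\bar w),\qquad(1,wf_\xi/N),\qquad(-1,\bar wf_\xi/N),
\]
and $k=m$ is omitted in the last case. In particular $k^2+am^2\neq0$ in all cases. The functions $G$ do not depend on $m$, and Parseval's identity and~\eqref{eq:trace} give $\sum_{q\in\mathbb Z}|\hat G_I(q)|^2\leq C\tau R^2N^{-2}$.

For $q\neq0$, the positive solutions $(k,m)$ of $k^2+am^2=q$ lie on a strictly convex arc. By Jarn\'ik's theorem~\cite{Jar}, a strictly convex arc in a square of side $L\geq1$ contains $O(L^{2/3})$ lattice points, with an absolute constant. We take $L=NR^4$ and obtain
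\[
\frac1N\sum_{N\leq m\leq2N}\|Z_{j,m}\|^2\leq\frac CN\,(NR^4)^{8/3}\,\frac{\tau R^2}{N^2}=C\tau\,N^{-1/3}R^{38/3}\leq\Bigl(\frac\tau R\Bigr)^2 .
\]
By the Cauchy--Schwarz and Markov inequalities, at least three quarters of the integers $m\in[N,2N]$ satisfy $\sum_j\|Z_{j,m}\|\leq CT/R$ for both choices of $\xi_0$.

Now~\eqref{eq:Uj},~\eqref{eq:X} and $\e^{A_{X_j}}=1+A_{X_j}+O(\tau^2)$ give $\|U_j\Psi^{j-1}-\Psi^j\|\leq C\tau/R+\|Z_{j,m}\|$. Since the $U_j$ are unitary, for these values of $m$ we get
\[
\|U_J\cdots U_1\xi_0-\Psi^J\|\leq CT/R .
\]
Together with~\eqref{eq:chi} and~\eqref{eq:ideal}, this proves the proposition, because $C(1+\sigma+p)/R\leq\nu$ for large $N$.
\end{proof}

Since the remainder is quadratic, a few repetitions give a high accuracy.

\begin{corollary}\label{cor:window}
For every $A\geq1$ there are $C_A,N_A$ with the following property. Let $N\geq N_A$ and $(\log N)^{-2}\leq\epsilon\leq1/10$, and let $\Theta,\Theta'$ be states with $\|\Theta\|_N,\|\Theta'\|_N\leq A$. Then some loop of duration at most $C_A\log\log(1/\epsilon)$ satisfies $\|U\Theta-\Theta'\|\leq\epsilon$.
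\end{corollary}
\begin{proof}
We use Proposition~\ref{prop:transfer} with $\chi=0$. The norm of $\varphi_m+\rho$ is within $\nu$ of one. Normalizing this vector, we see that the output lies within $2\nu$ of a state $\alpha\varphi_m+\eta$ with
\[
|\alpha-1|\leq2\nu,\qquad\|\eta\|_N\leq C_1(1+\sigma)\sigma^2/p+2\nu,
\]
for a constant $C_1$. The proposition can be applied again to this state.

In the first application take $\alpha=0$, $\sigma=A$, and $p$ so large, in terms of $A$, that $\|\eta\|_N\leq1/2$. In the following ones take a fixed $p\geq\max\{p_0,4C_1\}$. Each of them replaces the bound $\sigma$ by $\sigma^2$, as long as $\sigma\geq2\sqrt\nu$. Since $\epsilon/4\geq2\sqrt\nu$ for large $N$, we reach $\sigma\leq\epsilon/4$ after $O(\log\log(1/\epsilon))$ applications. The errors add up by unitarity, so $\Theta$ has been brought within $\epsilon/2$ of $\varphi_m$. Here $m$, which is chosen in the last application, can be any of three quarters of the integers in $[N,2N]$.

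The same holds for $\overline{\Theta'}$, so we can use the same $m$ for both states. Follow the first loop by the reverse of the second, and use~\eqref{eq:reverse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Take $\ell_0$ as the reference length, and assume $\epsilon\leq1/10$. The states satisfy $\|\Phi_i\|_N\leq2A$. For $N$ large in terms of $A$ and $\epsilon$, apply Corollary~\ref{cor:window} with accuracy $\epsilon/2$. For the remaining values of $N$ the energies are bounded, and we use Lemma~\ref{lem:low} and~\eqref{eq:reverse}.
\end{proof}

\subsection{Step two: a wave packet at the speed limit}

We now let the wall recede whenever a narrow wave packet arrives, and return while the packet is away. During each collision the wall slows down slightly. This acts as a lens and compensates for the dispersion.

\begin{proposition}\label{prop:packet}
Let $0<r'<r$, let $N$ be large in terms of $r'$, and let $N/\log N\leq N'\leq N/2$. There are states $G$ and $G'$, in the spans of the levels in $[N/2,2N]$ and $[N'/2,2N']$ respectively, and a loop of duration at most $(\pi/r')\log(N/N')+1$, such that $\|UG-G'\|\leq N^{-1/4}$.
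\end{proposition}
\begin{proof}
In this proof the constants may depend on $r'$, and \emph{negligible} means $O(N^{-q})$ for every $q$. Set $\beta=N^{-1/10}$, $J=\lceil(N-N')/r'\rceil$, and
\[
k_j=N-jr',\qquad a_j=\frac{\pi}{2k_j},\qquad s_0=0,\qquad t_j=s_j+a_j,\qquad s_{j+1}=t_j+a_{j+1}.
\]
The packet will meet the fixed wall at the times $s_j$ and the moving wall at the times $t_j$. The total duration satisfies $s_J\leq\sum_{j=1}^J\pi/k_j\leq(\pi/r')\log(N/N')+1$. For $0\leq j<J$ define
\[
\ell(t_j+t')=\pi+r't'-\lambda_jt'^2\quad\text{for }|t'|\leq\frac{a_j}4,\qquad\lambda_j=\frac{(k_j+k_{j+1})(a_j+a_{j+1})}{4\beta^2}\leq\frac C{\beta^2}.
\]
Set $\ell(s_j)=\pi$ for all $j$, and interpolate linearly in the remaining intervals. Near $t_j$ the speed is $r'+O(\beta^{-2}/N')<r$. In the remaining intervals it is at most $r/3$. Also $|\ell-\pi|\leq C/N'$, so $\ell$ is a loop.

Consider the Gaussian solutions on the line
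\begin{gather*}
u_j(t,x)=\e^{\ii(\theta_j+k_jx-k_j^2t)}\,\mathsf g\bigl(t-s_j,\,x-2k_j(t-s_j)\bigr),\\
\mathsf g(t,y)=\Bigl(\frac\beta{2\pi}\Bigr)^{1/4}(\beta+\ii t)^{-1/2}\exp\Bigl(-\frac{y^2}{4(\beta+\ii t)}\Bigr),
\end{gather*}
where the real phases $\theta_j$ are chosen below. Let $\tilde u_j(t,x)=u_j(t,x)-u_j(t,-x)$. On $[s_j,s_{j+1}]$ we use the free wave $u=\tilde u_j+\tilde u_{j+1}$. We claim that
\begin{equation}\label{eq:defect}
|u(t,\ell(t))|\leq N^{-8/5}.
\end{equation}

For $|t|\leq\beta$ we have $|\mathsf g(t,y)|\leq\beta^{-1/4}\e^{-y^2/(8\beta)}$. On $[s_j,s_{j+1}]$ the center of $u_j$ is nonnegative and that of $u_{j+1}$ is nonpositive, so $u_j(t,-\ell)$ and $u_{j+1}(t,\ell)$ are negligible. What remains of $u(t,\ell)$ is $u_j(t,\ell)-u_{j+1}(t,-\ell)$. Both terms are negligible when $|t-t_j|\geq a_j/4$.

Let therefore $t=t_j+t'$ with $|t'|\leq a_j/4$, and put $y=(k_j+k_{j+1})t'$, which is bounded. Using $k_j-k_{j+1}=r'$, we find that the phases linear in $t'$ cancel, and
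\[
\frac{u_j(t,\ell)}{u_{j+1}(t,-\ell)}=\e^{\ii\vartheta_j}\exp\Bigl(-\frac{\ii\lambda_jy^2}{k_j+k_{j+1}}\Bigr)\,\frac{\mathsf g(t'+a_j,\,-y-\lambda_jt'^2)}{\mathsf g(t'-a_{j+1},\,-y+\lambda_jt'^2)} .
\]
Here $\vartheta_j$ is a real constant, which can be prescribed by choosing $\theta_{j+1}$. For bounded $y$ and $|t|\leq\beta/2$,
\[
\log\mathsf g(t,y)=\text{const}-\frac{y^2}{4\beta}+\ii t\Bigl(\frac{y^2}{4\beta^2}-\frac1{2\beta}\Bigr)+O(t^2\beta^{-3}).
\]
Since $\lambda_jt'^2=O(\beta^{-2}N'^{-2})$, the quotient of the two Gaussians equals
\[
\exp\Bigl(\ii(a_j+a_{j+1})\Bigl(\frac{y^2}{4\beta^2}-\frac1{2\beta}\Bigr)+O(\beta^{-3}N'^{-2})\Bigr).
\]
The terms in $y^2$ cancel by the definition of $\lambda_j$, and we take $\vartheta_j=(a_j+a_{j+1})/(2\beta)$. Then $|u_j(t,\ell)-u_{j+1}(t,-\ell)|\leq C\beta^{-13/4}N'^{-2}$, which proves~\eqref{eq:defect}.

At time $s_j$ the functions $\tilde u_{j\pm1}$ are negligible on $[0,\pi]$, so the jumps of $u$ there are negligible. Up to a phase, $\tilde u_j(s_j,x)=2\sin(k_jx)\,\mathsf g(0,x)$. The norm of this function in $\hilb$ is one, up to a negligible error. On $[0,\pi]$ it differs negligibly from its $2\pi$-periodization, whose $n$th coefficient is $O(\e^{-\beta(n-k_j)^2})$ by Poisson summation. Hence there are states $G,G'$ in the stated spans at negligible distance from $u(0)$ and $u(s_J)$.

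Let $\Phi$ be the solution with initial state $G$. By Proposition~\ref{prop:speed}, its slope at the wall satisfies $\|g\|_{L^1(0,s_J)}\leq N(\log N)^C$. Integrating~\eqref{eq:overlap} over the $J\leq CN$ intervals and using~\eqref{eq:defect}, we get $|\langle G',UG\rangle-1|\leq\frac12N^{-1/2}$. Thus $\|UG-G'\|^2\leq N^{-1/2}$.
\end{proof}

\subsection{Step three: from one window of levels to the whole spectrum}

Fix $0<\delta<1$. We choose the reference length so close to $\ell_-$, and $r'$ so close to $r$, that after the rescaling
\begin{equation}\label{eq:choice}
\frac\pi{r'}\leq\Bigl(1+\frac\delta4\Bigr)\frac1\kappa .
\end{equation}
In this subsection the constants may also depend on $\delta$ and on the accuracy.

A general state may be spread over many scales, with little weight on each. We add to it a small component on top, and let this component absorb the rest as it descends. An absorption is slow only if the absorbed weight is large. Since the total weight is one, this cannot happen often.

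\begin{proposition}\label{prop:sweep}
For every $0<\epsilon<1$ there is $C$ such that, for all integers $N\geq1$, every state $\Psi\in P_{\leq N}\hilb$ is brought within $\epsilon$ of $\varphi_1$ by a loop of duration at most $(1+\delta)\kappa^{-1}\log N+C$.
\end{proposition}
\begin{proof}
Let $a=\epsilon/4$, and let $N_*$ be a large number that is independent of $N$. Until the last paragraph, the constants do not depend on $N_*$. Define
\[
N_0=N+1,\qquad\Lambda_j=(\log N_j)^{1/10},\qquad N_{j+1}=N_j/\Lambda_j,
\]
and stop at the first index $J$ with $N_J<N_*$. We construct vectors $\Psi^j=\alpha_jG_j+\chi_j$ for $0\leq j\leq J$, where $G_j$ is a state on the levels in $[N_j/2,2N_j]$ and
\begin{equation}\label{eq:invariant}
0\leq\alpha_j\leq3,\qquad\|\chi_j\|\leq1,\qquad\|\chi_j\|_+\leq N_j .
\end{equation}
We also construct loops with propagators $U_j$ such that
\begin{equation}\label{eq:loss}
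\|U_j\Psi^j-\Psi^{j+1}\|\leq4(\log N_j)^{-2}.
\end{equation}
We start with $\alpha_0=a$, $G_0=\varphi_{N+1}$ and $\chi_0=\Psi$, so that $\|\Psi^0\|^2=1+a^2$. If $N_*$ is large, $\log N_j$ decreases by at least one at each step, and the right-hand sides of~\eqref{eq:loss} sum to at most $a^2/10$. At every stage of the construction we therefore have
\begin{equation}\label{eq:norm}
1+a^2/2\leq\|\Psi^j\|^2\leq(1+a)^2 .
\end{equation}
Suppose that $\Psi^j$ is given and $j<J$. The next loop consists of three parts.

\emph{Absorption.} Let $n_j=N_j/\Lambda_j^3$, which is less than $N_j/2$, and put $y_j=\|P_{>n_j}\chi_j\|$. Write
\[
\Psi^j=c\,\Theta+\chi,\qquad\chi=P_{\leq n_j}\Psi^j=P_{\leq n_j}\chi_j,\qquad c=\|P_{>n_j}\Psi^j\| .
\]
Then $\Theta$ is a state orthogonal to $\chi$, and $a/2\leq c\leq2$ by~\eqref{eq:norm}. We have $\|G_j\|_{N_j}\leq3$, and $\|P_{>n_j}\chi_j\|_{N_j}\leq\Lambda_j^3y_j+1$ by~\eqref{eq:invariant}. Hence
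\[
\|\Theta\|_{N_j}\leq\sigma_j:=\frac2a\bigl(10+\Lambda_j^3y_j\bigr).
\]
Apply Proposition~\ref{prop:transfer} at the scale $N_j$, with $\alpha=0$ and $p_j=\max\{\lceil p_0\rceil,\lceil\sigma_j^3\rceil\}$. This is allowed because $\sigma_j\leq p_j\leq C(\log N_j)^{9/10}$. With $\nu=N_j^{-1/200}$, the vector $\Psi^j$ is brought within $2\nu$ of
\[
\alpha_{j+1}\Theta'+\tilde\chi,\qquad\text{where}\quad\alpha_{j+1}\Theta':=c\,(\varphi_m+\rho)+\tilde\rho,\quad\|\Theta'\|=1,\quad\alpha_{j+1}\geq0 .
\]
Since $\|\tilde\chi\|\leq1$, Eq.~\eqref{eq:norm} gives $a^2/6\leq\alpha_{j+1}\leq3$. By the choice of $p_j$ we have $\|\rho\|_{N_j}+\|\tilde\rho\|_{N_j}\leq C$. Thus $\|\Theta'\|_{N_j}\leq A$, for a constant $A\geq3$ that is independent of $j$, $N$ and $N_*$.

\emph{Formation of the packet.} Let $G,G'$ be the states of Proposition~\ref{prop:packet} for the pair $N_j,N_{j+1}$. By Corollary~\ref{cor:window}, a loop of duration at most $C\log\log\log N_j$ brings $\Theta'$ within $(\log N_j)^{-2}$ of $G$.

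\emph{Descent.} Run the loop of Proposition~\ref{prop:packet}. Set $G_{j+1}=G'$, and let $\chi_{j+1}$ be the image of $\tilde\chi$ under the last two loops.

The total error is at most $2\nu+3(\log N_j)^{-2}+3N_j^{-1/4}$, so~\eqref{eq:loss} holds. Notice that $\log\log\log N_j=o(\log\Lambda_j)$. By~\eqref{eq:choice}, if $N_*$ is large, the last two loops have total duration
\begin{equation}\label{eq:Tj}
T_j\leq(1+\delta/2)\,\kappa^{-1}\log\Lambda_j .
\end{equation}
Proposition~\ref{prop:speed} then gives
\[
\|\chi_{j+1}\|_+\leq C\Lambda_j^{3/2}\|\tilde\chi\|_+\leq C\Lambda_j^{3/2}n_j\leq N_{j+1}.
\]
Moreover $\|\chi_{j+1}\|^2=\|\chi_j\|^2-y_j^2$. This proves~\eqref{eq:invariant} for $j+1$, and it shows that $\sum_jy_j^2\leq1$.

We now add up the durations. We have $\sum_{j<J}\log\Lambda_j\leq\log N_0$, and in particular $J\leq10\log N_0/\log\log N_*$. The absorptions take a total time of at most
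\[
C\sum_{j<J}p_j\leq C\sum_{j<J}\bigl(1+\Lambda_j^9y_j^3\bigr)\leq\frac{C\log N_0}{\log\log N_*}+C(\log N_0)^{9/10}.
\]
If $N_*$ is large, this is at most $(\delta/2)\kappa^{-1}\log N_0+C$. By~\eqref{eq:Tj}, the $J$ steps together last at most $(1+\delta)\kappa^{-1}\log N+C$.

Finally, $\|\Psi^J\|_+\leq7N_*$. By Lemma~\ref{lem:low}, the state $\Psi^J/\|\Psi^J\|$ can be brought within $a$ of $\varphi_1$ in a time independent of $N$ and $\Psi$. Since $\|\Psi-\Psi^0\|=a$, Eqs.~\eqref{eq:loss} and~\eqref{eq:norm} show that the complete loop brings $\Psi$ within $3a+a^2/10<\epsilon$ of $\varphi_1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $N=N_{\epsilon-\delta}(\Phi_1)$, and let $\tilde\Phi_1$ be a state on the first $N$ levels within $\epsilon-\delta$ of $\Phi_1$. Start from the complex conjugate of $\tilde\Phi_1$, and move the wall from $\ell_1$ to $\pi$ at speed $r$. By Proposition~\ref{prop:speed} and~\eqref{eq:tail}, the result is within $\delta/4$ of a state in $P_{\leq CN}\hilb$. Apply Proposition~\ref{prop:sweep} with accuracy $\delta/4$, and reverse the whole motion. We obtain an admissible motion of duration at most $(1+\delta)\kappa^{-1}\log N+C$ that brings $\varphi_1$ within $\delta/2$ of $\tilde\Phi_1$.

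By Lemma~\ref{lem:low} and the density of $\mathrm H^1_0$, some admissible motion from $\ell_0$ to $\pi$, independent of $\Phi_1$, brings $\Phi_0$ within $\delta/4$ of $\varphi_1$. The concatenation of the two motions satisfies $\|U\Phi_0-\Phi_1\|\leq\epsilon-\delta/4$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a particle in a one-dimensional box with one wall of bounded speed, we have determined to leading order the time needed to prepare a state from a fixed one, at a fixed accuracy. This time depends only on the highest level that matters in the target, and it grows logarithmically with that level. If $q$ qubits are encoded in the first $2^q$ levels, every state of the register can thus be approximated in a time linear in $q$. The complexity of the target is carried by the fine structure of the motion, which involves very high frequencies. By Remark~\ref{rem:acceleration}, large accelerations cannot be avoided.

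Several questions are not answered here. We have not estimated how the additive constant in~\eqref{eq:main} depends on the accuracy. When both states range over all states of energy at most $E$, our results place the worst-case time between $\frac{\ell_-}{2r}\log E$ and $\frac{\ell_-}{r}\log E$ to leading order, and the exact constant remains to be found. It would also be interesting to know whether every state of finite energy can be reached exactly, in a comparable time, under the same constraints.

\end{document}
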